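\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}
\title{The Best $M$-State Allocation Rule Has Regret
$\tilde\Theta(TM^{-2/\gamma}+\sqrt{T\Delta_T})$
for a Class of Non-Stationary Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit problems in which the actions form a convex compact subset of $\mathbb{R}^d$. The mean reward function has $p$ bounded derivatives, satisfies a concavity-like condition, and is fixed on each of $\Delta_T$ unknown episodes. With binary rewards, the Kiefer-Wolfowitz (KW) algorithm with fixed step-size is a finite-state machine for this problem. We ask how well any time-invariant machine with $M$ states can do. For all integers $d\ge1$ and $p\ge2$ we show that the minimax regret over $T$ rounds is, up to logarithmic factors,
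\[
TM^{-2/\gamma}+\sqrt{T\Delta_T},\quad \gamma=\max\Big\{d,\,2,\,\frac{d+p}{p-1}\Big\}.
\]
The costs of limited memory and of non-stationarity therefore add. To leading order, a regret of $\varepsilon$ per round takes $\frac{\gamma}{2}\log_2\frac1\varepsilon$ bits of memory, whereas the guarantee of Singh and Banerjee for KW calls for $\frac{3d}{2}\log_2\frac1\varepsilon$ bits.
\end{abstract}

\section{Introduction}
In a continuum-armed bandit problem~\cite{agrawal}, a player repeatedly picks a point of a set $\D\subset\mathbb{R}^d$ and earns a noisy value of an unknown function at that point. If the function changes from time to time, the player can never stop experimenting.

Singh and Banerjee~\cite{sb} studied two simple rules for this setting, both of which keep little information about the past and never consult a clock. They are the KW algorithm with a fixed step-size and the KW algorithm with a sliding window. Algorithms with smaller regret have since been found, but they run many learners in parallel.

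This paper determines how far the guarantees of~\cite{sb} can be improved by a rule that remains time-invariant and has a given amount of memory. One might expect a conflict between the two goals. A precise estimate of the maximizer needs long experiments that fill the memory, and the player has to watch for changes of every size while these run. We show that the conflict costs at most logarithmic factors.

\section{Kiefer-Wolfowitz Algorithm}\label{sec:kw}
The KW algorithm~\cite{kw} with step-size $\beta$ and width $c$ holds an iterate $X$. It observes rewards $F^{\pm}(i)$ at the points $X\pm ce_i$ and sets
\[
X(i)\leftarrow X(i)+\beta\,\frac{F^+(i)-F^-(i)}{2c},\quad i=1,\dots,d.
\]
The first bound in~\cite[Theorem 1]{sb} gives a regret per round of order
\begin{equation}\label{eq:kw}
c^2+\frac{\beta}{c^2}+\frac{\Delta_T}{\beta T},
\end{equation}
where $\Delta_T$ is the number of stationary episodes. The minimum of~\eqref{eq:kw} is of order $(\Delta_T/T)^{1/3}$, which is also the rate stated in~\cite{sb} for the sliding window.

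If the rewards are $0$ or $1$, the iterate stays on a lattice of mesh $\beta/(2c)$. Confined to $\D$, the algorithm is then a machine with $\Theta((c/\beta)^d)$ states. For~\eqref{eq:kw} to be $O(\varepsilon)$ we need $c=O(\varepsilon^{1/2})$ and $\beta=O(\varepsilon c^2)$. This guarantee therefore requires $\Omega(\varepsilon^{-3d/2})$ states and $\Delta_T/T=O(\varepsilon^3)$.

\section{Past Works and Contributions}
For a fixed function, Cope~\cite{cope} analyzed the regret of KW, and lower bounds for arbitrary algorithms appear in~\cite{pt,shamir}. Changing strongly concave functions are treated under a variation budget in~\cite{bgz,wang}. For smooth strongly concave rewards, Liu et al.~\cite{liu} showed that the minimax regret is $d\sqrt{T\Delta_T}$ up to logarithms. None of these works restricts memory.

Finite-memory rules for two arms go back to Robbins~\cite{robbins}, and our machine model follows Cover and Hellman~\cite{ch}. The closest result to our lower bound is that of Leighton and Rivest~\cite{lr}: the best $M$-state estimate of the bias of a coin has squared error $\Theta(1/M)$. See~\cite{survey} for a survey. For stationary Lipschitz bandits, Zhu and Huang~\cite{zh} showed that near-optimal regret takes $\Theta(\log T)$ bits, which leaves the exponent of the number of states undetermined. Lyu and Huang~\cite{lh} study memory for Lipschitz bandits in a batched model.

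We find the exponent of the number of states for the class of~\cite{sb} and its smoother subclasses, in every dimension and at every rate of change. Theorem~\ref{th:lower} is the lower bound. Theorems~\ref{th:two} and~\ref{th:three} give matching rules, and Theorem~\ref{th:main} combines them. The table lists, for regret $\varepsilon$ per round, the number of states needed and the rate of change tolerated, ignoring logarithms.
\begin{center}
\begin{tabular}{lcc}
\hline
 & States & $\Delta_T/T$\\
\hline
KW, by~\eqref{eq:kw} & $\varepsilon^{-3d/2}$ & $\varepsilon^3$\\
Optimal, $p=2$ & $\varepsilon^{-(d+2)/2}$ & $\varepsilon^2$\\
Optimal, $p=3$, $d\le3$ & $\varepsilon^{-(d+3)/4}$ & $\varepsilon^2$\\
Optimal, $p\ge3$, $d\ge3$ & $\varepsilon^{-d/2}$ & $\varepsilon^2$\\
\hline
\end{tabular}
\end{center}
The memory exponent of KW is optimal when $d=1$ and $p=2$, and in no other case. The rule for $p=2$ nests finite-difference tests of all widths in the space of a single counter. The rule for $p\ge3$ carries out Newton steps on a polynomial that it never stores.

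Several tools are borrowed. Writing the occupation law of a machine as a ratio of polynomials is the starting point of~\cite{lr}, and local perturbations like ours are used in~\cite{pt}. We also use direct search~\cite{klt}, randomly scheduled checks at all scales~\cite{ago}, Kitaev's method of reading a number from its last digit to its first~\cite{kitaev}, and the randomly shifted rounding of Saks and Zhou~\cite{sz}.

\section{Finite-Memory Function Maximization and Regret}
Let $\D\subset\mathbb{R}^d$ be convex and compact. Functions $f_1,\dots,f_T$ on $\D$ are fixed in advance. The horizon splits into at most $\Delta_T$ intervals, called episodes, on each of which $f_s$ does not change. Here $1\le\Delta_T\le T$. At time $s$ the player plays $X_s\in\D$. Given the past, the reward $F_s$ has a law $G(\cdot\,;X_s,f_s(X_s))$ with mean $f_s(X_s)$. Writing $\theta(f)$ for the maximizer of $f$, the regret is
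\[
\E\sum_{s=1}^T\big(f_s(\theta(f_s))-f_s(X_s)\big).
\]
Every evaluation is charged. In~\cite{sb} only the iterates are charged, but charging the points $X\pm ce_i$ does not change the order of~\eqref{eq:kw}.

An \emph{$M$-state rule} consists of actions $a_1,\dots,a_M\in\D$, an initial law on $\{1,\dots,M\}$, and a transition kernel $P(j\,|\,i,y)$. In state $i$ the rule plays $a_i$. On receiving reward $y$ it moves to state $j$ with probability $P(j\,|\,i,y)$. The kernel does not depend on time. It may otherwise be arbitrary, so only the information carried from one round to the next is counted.

We denote by $\mathcal{R}^\star(T,\Delta_T,M)$ the infimum over $M$-state rules of the worst-case regret under the conditions below. The rule may be chosen with knowledge of $T$, $\Delta_T$ and the constants in these conditions.

\section{Assumptions on the Function Class}
Let $\B(x,r)$ denote a closed Euclidean ball. The following are required of each $f=f_s$, with $\theta=\theta(f)$.
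\begin{condition}\label{c:cl}
The function $f$ is continuously differentiable, $|f|\le K_2$, $\B(\theta,r)\subset\D$, and for all $x\in\D$,
\begin{align}
(x-\theta)^\intercal\nabla f(x)&\le-K_1\|x-\theta\|^2,\label{eq:cl}\\
\|\nabla f(x)\|&\le K_2\|x-\theta\|.\label{eq:lbg}
\end{align}
\end{condition}
Inequalities~\eqref{eq:cl} and~\eqref{eq:lbg} are those of~\cite{cope,sb}, and do not imply concavity. We have added the margin $r>0$ so that all evaluations can be kept in $\D$. Integrating along a segment gives
\begin{equation}\label{eq:qg}
\tfrac{K_1}{2}\|x-\theta\|^2\le f(\theta)-f(x)\le\tfrac{K_2}{2}\|x-\theta\|^2.
\end{equation}
\begin{condition}\label{c:noise}
Every reward law has variance at most $\sigma^2$.
\end{condition}
\begin{condition}\label{c:smooth}
For an integer $p\ge2$, the partial derivatives of $f$ up to order $p$ are continuous and bounded by $K_3$.
\end{condition}
Our rule for $p=2$ does not use Condition~\ref{c:smooth}. The case $p=2$ thus also settles the class defined by the first two conditions alone.

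We write $C$ and $\kappa$ for large and small positive constants, which may change from line to line. They depend only on $d,p,\D,r,K_1,K_2,K_3$ and $\sigma$. Throughout,
\[
\gamma=\max\Big\{d,\ 2,\ \frac{d+p}{p-1}\Big\}.
\]
For lower bounds the class must not be degenerate. We assume there that $\B(0,2r)\subset\D$, that $\sigma\ge1$, and that $K_1$ is small enough and $K_2,K_3$ large enough in terms of $d,p,\D,r$.

\section{Lower Bound on the Regret}
We treat Bernoulli rewards and unit-variance Gaussian rewards together. In both cases the reward at $x$ has density proportional to $e^{\eta(x)y}$ with respect to a fixed measure $\nu$. Its mean is $f(x)=\phi(\eta(x))$, where $\phi$ is the logistic function or the identity, respectively. We use the instances
\begin{equation}\label{eq:hard}
\eta(x)=\bar\eta-\|x\|^2+2t^\intercal x+\psi(x),\qquad \|t\|\le r/2.
\end{equation}
Here $\psi\in C^\infty(\mathbb{R}^d)$ has all partial derivatives of orders $0,\dots,p$ bounded by $1$, with $\|\nabla\psi\|\le r$ and $\|\nabla^2\psi\|\le1$. The constant $\bar\eta$ makes all these functions nonnegative on $\D$.

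We have $\nabla^2\eta\preceq-I$, and the maximizer solves $2\theta=2t+\nabla\psi(\theta)$, so $\|\theta\|\le r$. On the range of $\eta$, the map $\phi$ is concave and $\phi'$ is bounded away from zero. Hence $f$ satisfies our conditions and is even strongly concave.

Fix an $M$-state rule and $\lambda\in(0,1/2]$. For a stationary instance $\eta$, let
\[
\pi_\eta(i)=\lambda\sum_{s\ge1}(1-\lambda)^{s-1}\PP_\eta(\text{the state at time $s$ is $i$}).
\]
The next lemma says that the state is no more informative than a vector with one reward per state, drawn from a suitable exponential family.

\begin{lemma}\label{l:info}
There are numbers $m_i(\eta)$ with $|m_i(\eta)|\le L$ such that, for any two instances~\eqref{eq:hard},
\begin{multline}\label{eq:info}
4\,\mathrm{TV}(\pi_\eta,\pi_{\eta'})^2\\
\le\sum_{i=1}^M\big(\eta'(a_i)-\eta(a_i)\big)\big(m_i(\eta')-m_i(\eta)\big).
\end{multline}
Here $L=1$ for Bernoulli rewards and $L=C\sqrt{\log(1/\lambda)}$ for Gaussian rewards.
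\end{lemma}
\begin{proof}
For $y\in\mathbb{R}^M$, let $P_y$ be the stochastic matrix with entries $P(j\,|\,i,y_i)$, and let $U_y=I-(1-\lambda)P_y$. The eigenvalues of $U_y$ have positive real part, so $\det U_y>0$. If the row vector $\mu_0$ is the initial law, then $\pi^y=\lambda\mu_0U_y^{-1}$ is a probability vector that does not depend on $\eta$.

Let $Y_1,\dots,Y_M$ be independent rewards at $a_1,\dots,a_M$. The state is a Markov chain with matrix $\E P_Y$, so $\pi_\eta=\lambda\mu_0(\E U_Y)^{-1}$. The determinant and the cofactors of a matrix are affine in each row, and the rows of $U_Y$ are independent. Both therefore commute with the expectation. By Cramer's rule,
\[
\pi_\eta=\frac{\E[\pi^Y\det U_Y]}{\E\det U_Y}=\int\pi^y\,Q_\eta(dy),
\]
where
\[
Q_\eta(dy)\propto\det U_y\,\exp\Big(\sum_i\eta(a_i)y_i\Big)\,\nu^{\otimes M}(dy).
\]
Put $m_i(\eta)=\int y_i\,dQ_\eta$. The right side of~\eqref{eq:info} equals $\mathrm{KL}(Q_\eta\|Q_{\eta'})+\mathrm{KL}(Q_{\eta'}\|Q_\eta)$. Pinsker's inequality and data processing give~\eqref{eq:info}.

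For Bernoulli rewards $m_i\in[0,1]$. For Gaussian rewards, note that $(U_y^{-1})_{ii}\in[1,1/\lambda]$, and that the cofactor $(U_y^{-1})_{ii}\det U_y$ does not depend on $y_i$. Changing $y_i$ thus changes $\det U_y$ by a factor of at most $1/\lambda$. Under $Q_\eta$, the law of $y_i$ then has density at most $1/\lambda$ with respect to $N(\eta(a_i),1)$. Jensen's inequality gives $\exp((m_i-\eta(a_i))^2/4)\le\sqrt2/\lambda$.
\end{proof}

\begin{theorem}\label{th:lower}
With Bernoulli rewards, every $M$-state rule has worst-case regret at least
\[
\kappa\big(TM^{-2/\gamma}+\sqrt{T\Delta_T}\big).
\]
With Gaussian rewards the same holds with $M\sqrt{\log(2T)}$ in place of $M$.
\end{theorem}
\begin{proof}
It suffices to prove each term separately. For the first we may assume $T\ge8$, since otherwise the second dominates up to a constant. Suppose that the regret is at most $\varepsilon T$ on every stationary instance~\eqref{eq:hard}. Put $\lambda=4/T$ and $\zeta=\sqrt{40\varepsilon/K_1}$. We show that $ML\ge\kappa\zeta^{-\gamma}$, and for this we may assume that $\zeta$ is below a small constant.

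By~\eqref{eq:qg} and Markov's inequality,
\begin{equation}\label{eq:conc}
\pi_\eta\{i:\|a_i-\theta\|>\zeta\}\le e^{-4}+\frac4T\cdot\frac{2\varepsilon T}{K_1\zeta^2}<\frac14.
\end{equation}
So the left side of~\eqref{eq:info} is at least $1$ whenever the two maximizers are $3\zeta$ apart.

\emph{Step 1: exponent $d$.} Take $\psi=0$, so that $\theta=t$. Let $t$ range over a $3\zeta$-separated set of size at least $\kappa\zeta^{-d}$. By~\eqref{eq:conc}, each $t$ has some $a_i$ within distance $\zeta$. Hence $M\ge\kappa\zeta^{-d}$.

\emph{Step 2: exponent $2$.} Let $\eta_j$ have $\psi=0$ and $t=3\zeta je_1$, for $0\le j\le N=\lfloor r/(6\zeta)\rfloor$. The difference $\eta_{j+1}(x)-\eta_j(x)=6\zeta x(1)$ does not depend on $j$. Summing~\eqref{eq:info} over consecutive pairs gives
\[
N\le6\zeta\sum_ia_i(1)\big(m_i(\eta_N)-m_i(\eta_0)\big)\le C\zeta ML.
\]
Hence $ML\ge\kappa\zeta^{-2}$.

\emph{Step 3: exponent $(d+p)/(p-1)$.} Fix a smooth $\chi:\mathbb{R}^d\to[0,1]$ that equals $1$ on $\B(0,1/2)$ and vanishes outside $\B(0,1)$. Let $h=(C_1\zeta)^{1/(p-1)}\le1$ and
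\[
\psi_t(x)=6\zeta\,\big(x(1)-t(1)\big)\,\chi\big((x-t)/h\big).
\]
The derivatives of $\psi_t$ of order $k\le p$ are at most $C\zeta h^{1-k}\le C/C_1$. So $\psi_t$ is admissible for a large constant $C_1>6$.

Compare the instances $(t,0)$ and $(t,\psi_t)$. Since $h>6\zeta$, their maximizers are $t$ and $t+3\zeta e_1$. They differ only on $\B(t,h)$, and there by at most $6\zeta h$. By~\eqref{eq:info}, at least $1/(12\zeta hL)$ states have their action in $\B(t,h)$. We can choose at least $\kappa h^{-d}$ values of $t$ for which these balls are disjoint. Hence
\[
ML\ge\kappa\zeta^{-1}h^{-d-1}\ge\kappa\zeta^{-(d+p)/(p-1)}.
\]

\emph{Step 4: the changes.} This argument is standard (compare~\cite{shamir,bgz,liu}). Form $\Delta_T$ episodes of length at least $\ell=\lfloor T/\Delta_T\rfloor$, and put $w=\frac r2\ell^{-1/4}$. In each episode take $\psi=0$ and draw $t$ independently and uniformly from $\{0,we_1\}$.

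Condition on the history before an episode, and let $R_0,R_1$ be the regrets over its first $\ell$ rounds under the two choices. The divergence of the first law of these rounds from the second is at most $2w^2\sum_s\E_0\|X_s\|^2\le Cw^2R_0$. So either $R_0\ge\kappa w^{-2}$, or the two laws are within total variation $1/2$. In the latter case
\[
\PP_0(X_s(1)\ge w/2)+\PP_1(X_s(1)<w/2)\ge1/2
\]
in each round, and $R_0+R_1\ge\kappa\ell w^2$. In both cases $R_0+R_1\ge\kappa\sqrt\ell$. Summing over episodes gives $\kappa\sqrt{T\Delta_T}$.
\end{proof}

Steps 1--3 use the regret only to conclude that the state determines a point near $\theta$. They remain valid if regret is charged at an iterate held in the state and evaluations are free.

\section{Preliminary Results for the Stationary Case}
From now on we rescale so that $\D\subset[1/4,3/4]^d$, and fix $x_0\in\D$. Our rules have a precision parameter $n$, an integer larger than a suitable constant. The notation $\Ot$ hides factors $n^C$.

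We describe rules as programs. The state is the position in the program together with the register contents at the moment of a play. All computation between two plays is one transition. Bounds on register ranges will hold for every reward sequence. A prescribed action outside $\D$ is replaced by its projection onto $\D$. To \emph{round randomly} is to round to one of the two neighbouring grid values so that the mean is preserved.

\subsection{A threshold test}
Let $\Lambda f=\sum_{i=1}^m\omega_if(x_i)$, where $m$ and the $|\omega_i|$ are at most $C$. Given a threshold $t$ and a tolerance $u\in(0,1]$, put
\[
q=\frac{u^2}{512v_0},\qquad B=\frac{u}{8q}=\frac{64v_0}{u},
\]
where $v_0\ge1$ is a constant fixed below.

A \emph{trial} starts a counter $S$ at $0$ and repeats the following. It draws $i$ uniformly, plays $x_i$, observes $F$, and adds to $S$ the number $m\omega_iF-t$ rounded randomly to an integer. It then stops if $|S|\ge B$, and otherwise stops with probability $q$. The trial votes ``high'' if it ends with $S>0$, and ``low'' otherwise.

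The routine $\mathrm{Test}(\Lambda,t,u)$ returns the majority of $8n^2+1$ trials. It \emph{errs} if it returns ``low'' when $\Lambda f\ge t+u$, or ``high'' when $\Lambda f\le t-u$.

\begin{lemma}\label{l:test}
The registers of Test take $O(n^4/u)$ values. From any state and in any environment, its expected number of remaining plays is $O(n^2/u^2)$. If $f$ is fixed, it errs with probability at most $e^{-n^2}$.

The last two claims remain true if, before each play, $S$ receives a perturbation with conditional mean $0$ and conditional variance at most $1$.
\end{lemma}
\begin{proof}
Test stores $S$, $i$ and two vote counts, and a trial stops with probability at least $q$ after each play. This proves the first two claims.

Suppose $\mu=\Lambda f-t\ge u$; the other case is symmetric. Let $S_j$ be the counter after $j$ plays if stopping is ignored. Then $Z_j=S_j-j\mu$ is a martingale. Its increments, including any perturbation, have conditional variance at most a constant, which we take as $v_0$. Let $N$ be the independent geometric time with parameter $q$. By Kolmogorov's inequality,
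\[
\PP\Big(\max_{j\le N}|Z_j|\ge B\Big)\le\frac{v_0}{qB^2}=\frac18.
\]
Also $\PP(N<1/(8q))\le1/8$. Outside these two events, $S_j>-B$ for all $j\le N$ and $S_N>N\mu-B\ge0$, so the vote is ``high''. Hoeffding's inequality bounds the error of the majority.
\end{proof}

\subsection{Ascent by finite differences}
Write $g(x)=f(\theta)-f(x)$.
\begin{lemma}\label{l:ascent}
There are a constant $A>2K_2$ and a finite set $V\subset\Z^d$, independent of $f$, with the following property. If $x\in\D$, $h>0$ and $g(x)\ge Ah^2$, then some $v\in V$ satisfies $x+hv\in\D$ and $f(x+hv)\ge f(x)+3h^2$.
\end{lemma}
\begin{proof}
Choose $L_0\ge\max\{2,\sqrt d,d/r\}$ with $K_1L_0/2\ge K_2\sqrt d+1$. Put $A=2K_2L_0^2$ and $V=\Z^d\cap\B(0,2L_0)$. By~\eqref{eq:qg}, $R=\|x-\theta\|$ is at least $2L_0h$.

Let $x'=x+L_0h(\theta-x)/R$. By convexity, $\D$ contains the ball around $x'$ of radius $rL_0h/R\ge\sqrt d\,h$. Pick $v\in V$ with $\|x+hv-x'\|\le\sqrt d\,h$. Moving from $x$ to $x'$ gains at least $K_1L_0hR/2$, by~\eqref{eq:cl}. Moving on to $x+hv$ loses at most $K_2\sqrt d\,hR$, by~\eqref{eq:lbg}. The net gain is at least $hR\ge3h^2$.
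\end{proof}

Let $\mathrm{Compare}(x,h,v)$ be Test with $\Lambda f=f(x+hv)-f(x)$, $t=2h^2$ and $u=h^2$. If $x+hv\notin\D$, it returns ``low'' at once. Unless it errs, it accepts the direction given by Lemma~\ref{l:ascent}, and any direction it accepts gains more than $h^2$.

For a power of two $h_*\in[2^{-Cn},1/2]$, the routine $\mathrm{Locate}(h_*)$ starts at $x=x_0$. For each $h=1/2,1/4,\dots,h_*$ it makes $\lceil4A\rceil$ sweeps. A sweep runs $\mathrm{Compare}(x,h,v)$ for the elements $v\in V$ in turn. At the first ``high'' it sets $x\leftarrow x+hv$ and ends.

Suppose no test errs. Then $g(x)$ never increases, and every sweep that starts with $g(x)\ge Ah^2$ gains more than $h^2$. So a level entered with $g(x)<4Ah^2$ is left with $g(x)<Ah^2$. Since $g(x_0)<A$, the output is within $Ch_*$ of $\theta$. The point $x$ stays in $x_0+h_*\Z^d$, so Locate has $\Ot(h_*^{-d-2})$ states. It makes $O(n)$ tests and has expected duration $\Ot(h_*^{-4})$.

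\subsection{Reading one digit of the maximizer}
For real $a$, write $|a|_l$ for the distance from $a$ to $2^{-l}\Z$.

We use the following fact~\cite{cdl,hab}. The sum of a list of binary integers, the product of two, and the integer part of the quotient of two can each be computed by a deterministic Turing machine with a read-only input of length $m$ and a work tape of length $O(\log m)$. The same holds for any fixed composition of such operations.

\begin{lemma}\label{l:phase}
Let $p\ge3$, $1\le l\le n$ and $1\le i\le d$. There is a routine $\mathrm{Phase}(l,i)$ with the following properties.
\begin{enumerate}
\item It has $\Ot(2^{\gamma l})$ states. From any state and in any environment, its expected remaining duration is $\Ot(8^l)$.
\item If $f$ is fixed, its expected regret is $\Ot(4^l)$, and with probability at least $3/4$ its output $\varphi$ satisfies
\begin{equation}\label{eq:phase}
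|\varphi-\theta(i)|_{l-1}\le2^{-l}/8.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h_j=2^{-j}$, and fix $j_0\ge1$ with $(2\sqrt d+p)h_{j_0}\le r$. Let $J$ be the least integer for which $c=2^{-J}$ satisfies $c^{p-1}\le\kappa_02^{-l}$. The constant $\kappa_0$ is taken small enough for Step 2 and for $J\ge j_0$. Thus $c^{p-1}=\Theta(2^{-l})$ and $J=O(n)$.

\emph{Step 1: a polynomial with small coefficients.} Let
\[
\Gamma=\{\alpha\in\Z_{\ge0}^d:\alpha(1)+\dots+\alpha(d)\le p-1\}.
\]
Interpolation on $\Gamma$ by polynomials of degree at most $p-1$ is unique. Let $\ell_\alpha$ be the Lagrange basis, whose coefficients are rational.

Put $N=8(d+|\Gamma|J)$. The routine draws and stores independent uniform shifts $\xi,\xi'\in\{0,\frac1N,\dots,\frac{N-1}{N}\}$. Define, coordinatewise,
\[
z=c\lfloor\theta/c+\xi\rfloor,\qquad z_j=h_j\lfloor z/h_j\rfloor\quad(j_0\le j\le J).
\]
Let $P_j$ interpolate $f$ on $z_j+h_j\Gamma\subset\B(\theta,r)$, and put $P_{j_0-1}=0$. Interpolation reproduces the Taylor polynomial of degree $p-1$. Hence the derivatives of $f-P_j$ of order $k\le2$ are $O(h_j^{p-k})$ at points of $\D$ within $O(h_j)$ of $\theta$. It follows that the numbers
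\[
w_{j,\alpha}=(f-P_{j-1})(z_j+h_j\alpha)
\]
satisfy $|w_{j,\alpha}|\le C_2h_j^p$ for a constant $C_2\ge1$. For $j=j_0$ this holds because $h_{j_0}$ is constant.

Each $w_{j,\alpha}$ is a functional $\Lambda f$ as in Lemma~\ref{l:test}. Its points and weights are determined by $j$, $\alpha$ and $z_j$, because $z_j$ determines $z_{j-1}$. Telescoping gives
\[
P_J(x)=\sum_{j,\alpha}w_{j,\alpha}\,\ell_\alpha\big((x-z_j)/h_j\big).
\]
Put
\[
u_j=c^{p-1}h_j/J,\qquad W_{j,\alpha}=\lfloor w_{j,\alpha}/u_j+\xi'\rfloor.
\]
Let $\hat P$ be the last sum with $u_jW_{j,\alpha}$ in place of $w_{j,\alpha}$.

\emph{Step 2: the polynomial determines the digit.} Each $w_{j,\alpha}$ has moved by at most $u_j$. Moreover $\sum_ju_j/h_j\le c^{p-1}$ and $\sum_ju_j/h_j^2\le c^{p-2}\le c$. So on the ball $\B(\theta,\sqrt d\,c)$, which contains $z$,
\[
\|\nabla\hat P-\nabla f\|\le Cc^{p-1},\qquad\|\nabla^2\hat P-\nabla^2f(\theta)\|\le Cc.
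\]
By~\eqref{eq:cl}, $\nabla^2f(\theta)\preceq-K_1I$. Hence $H=\nabla^2\hat P(z)$ has $\|H^{-1}\|\le2/K_1$ when $c$ is small. Define
\[
y_0=z,\qquad y_{k+1}=y_k-H^{-1}\nabla\hat P(y_k).
\]
On the same ball, $\nabla\hat P(y)=H(y-\theta)+O(c\|y-\theta\|+c^{p-1})$. By induction the $y_k$ stay in the ball and $\|y_k-\theta\|\le Cc^{k+1}$ for $k\le p-2$. These constants do not depend on $\kappa_0$, so we may arrange that $\|y_{p-2}-\theta\|\le2^{-l-4}$. Then
\[
\varphi^*=2^{-l-4}\big(\lfloor2^{l+4}y_{p-2}(i)\rfloor\bmod32\big)
\]
satisfies~\eqref{eq:phase}.

\emph{Step 3: computing without storing.} Consider the string that lists $l,J,i$ in unary, and the integers $z/c$ and $W_{j,\alpha}$ in fixed fields of $O(n)$ bits. Its length is $O(n^2)$.

Up to a common factor, each coefficient of $\hat P$ is a sum of $O(n)$ products of boundedly many integers. These integers are constants, powers of two, or fields of the string with some last bits deleted. Also $y_{p-2}(i)$ is a fixed rational function of $z$ and these coefficients. By the fact quoted above, a Turing machine computes $\varphi^*$ from the string using $n^C$ configurations and $n^C$ steps.

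Phase simulates this machine and stores only its configuration, a step count and the two shifts. Whenever the machine reads a bit of $z/c$ or of some $W_{j,\alpha}$, Phase obtains that bit by a new experiment. If inconsistent answers make the machine exceed its time or space bound, Phase returns $0$.

\emph{Step 4: obtaining a bit.} Run Locate with $h_*=\Theta(c/N)$, small enough that its output $x$ has $\|x-\theta\|<c/(2N)$ when no test errs. Take $c\lfloor x/c+\xi\rfloor$ as the value of $z$. This answers a request for a bit of $z/c$.

For a bit of $W_{j,\alpha}$, retain only $z_j$ from this computation. Then bisect the interval $[-C_2h_j^p,C_2h_j^p]$. At each stage, test $w_{j,\alpha}$ against the midpoint with tolerance $u'=u_j/(8N)$, and keep the indicated half. Stop when the length is at most $u'$. If no test errs, $w_{j,\alpha}$ stays within $u'$ of the current interval. The final midpoint $\hat w$ then has $|\hat w-w_{j,\alpha}|<u_j/(2N)$. Return the requested bit of $\lfloor\hat w/u_j+\xi'\rfloor$ and erase the rest.

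For a given real $a$, at most one of the $N$ shifts puts $a$ at distance less than $1/(2N)$ from an integer. Apply this to the coordinates of $\theta/c$ with the shift $\xi$. Then, given $\xi$, apply it to the numbers $w_{j,\alpha}/u_j$ with the shift $\xi'$. With probability at least $7/8$, none of these shifted numbers is that close to an integer. In that case every bit is answered correctly unless a test errs, which has probability at most $n^Ce^{-n^2}\le1/8$. So the output is $\varphi^*$ with probability at least $3/4$.

\emph{Step 5: costs.} Locate has $\Ot(c^{-d-2})$ states. A bisection stores $z_j$, an interval and the registers of Test. Since $u_j\le h_j^p$, it has
\[
\Ot\Big(h_j^{-d}\cdot\frac{h_j^p}{u_j}\cdot\frac1{u_j}\Big)=\Ot\big(c^{-2(p-1)}h_j^{p-d-2}\big)
\]
states. As $c\le h_j\le1$, both counts are
\[
\Ot\big(\max\{c^{-2(p-1)},c^{-(d+p)}\}\big)=\Ot(2^{\gamma l}).
\]

Phase always makes at most $n^C$ tests, each with tolerance at least $c^p/n^C$. Its expected remaining duration is therefore $\Ot(c^{-2p})$. This is $\Ot(8^l)$ because $2p/(p-1)\le3$.

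Now let $f$ be fixed. The regret of Locate is at most $C$ times its duration, so it is $\Ot(c^{-4})=\Ot(4^l)$. If Locate makes no error, the bisection that follows plays within $Ch_j$ of $\theta$, whatever the shifts are. Its regret is then $\Ot(h_j^2/u_j^2)=\Ot(4^l)$. Errors in Locate contribute only $\Ot(e^{-n^2}8^l)$.
\end{proof}

\section{Regret Analysis of Nested KW for $p=2$}
A finite-difference test of width $2^{-n}$ needs a counter with about $4^n$ values and lasts about $16^n$ rounds. That is too long to ignore changes, and there is no room for a second large counter. We let wider tests interrupt it, and make room for them by randomly rounding away the low digits of its counter.

\subsection{The rule}
Let $b=\lceil7\log_2n\rceil$. The \emph{levels} are the positive integers among $n,n-b,n-2b,\dots$. The rule holds an iterate $X\in\D\cap(x_0+2^{-n}\Z^d)$. Its idle loop, which we assign level $\infty$, plays $X$ repeatedly.

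The routine $\mathrm{Step}(k)$ has level $k$. It draws $v$ uniformly from $V$ and runs $\mathrm{Compare}(X,2^{-k},v)$. If the answer is ``low'', it returns to its caller. If the answer is ``high'', it makes a \emph{move of level $k$}: it sets $X\leftarrow X+2^{-k}v$, all unfinished routines are discarded, and the idle loop restarts.

Before each of its own plays, a routine of level $k$ makes one \emph{draw}. The draw selects each level $j<k$ with probability
\[
\rho_j=\kappa_1n^{-2}4^{-n-j},
\]
and otherwise selects nothing. If $j$ is selected, the routine rounds its counter $S$, if it has one, randomly to a multiple of $2^{n+j}$. It then calls $\mathrm{Step}(j)$, and makes its own play when that call returns.

Let $D_k=Cn^216^k$ be the bound of Lemma~\ref{l:test} on the expected number of own plays of $\mathrm{Step}(k)$. We choose the constant $\kappa_1$ so that
\begin{equation}\label{eq:load}
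\sum_j\rho_jD_j\le\frac12,\qquad\sum_j\rho_j4^{n+j}\le1.
\end{equation}
By the second inequality, the roundings are perturbations of the kind allowed in Lemma~\ref{l:test}.

\subsection{Memory and regret}
\begin{theorem}\label{th:two}
Under Conditions~\ref{c:cl} and~\ref{c:noise}, this rule has $\Ot(2^{(d+2)n})$ states. For all $T$ and $\Delta_T$, its regret is $\Ot(4^{-n}T+4^n\Delta_T)$.
\end{theorem}
\begin{proof}
\emph{States.} The iterate takes $O(2^{dn})$ values. Suppose the unfinished Steps have levels $k_1>\dots>k_m$. Apart from its counter, each has $O(n^5)$ configurations, including its level.

For $i<m$, the $i$th counter was rounded from a range of size $O(4^{k_i})$ to a multiple of $2^{n+k_{i+1}}$. It therefore takes at most $C2^{k_i-k_{i+1}}$ values. The last counter takes at most $Cn4^{k_m}$ values, allowing for a rounding just made. Since $k_m\le n-(m-1)b$, the number of stacks of depth $m$ is at most
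\[
(Cn^6)^m\,4^n\,2^{-(m-1)b}.
\]
As $2^b\ge n^7$, the sum over $m$ is $\Ot(4^n)$.

\emph{Durations.} An innermost $\mathrm{Step}(k)$ has expected remaining duration at most $2D_k$, including the calls it makes. Indeed, by induction on $k$ and~\eqref{eq:load}, this duration is at most $D_k(1+\sum_{j<k}2\rho_jD_j)\le2D_k$.

\emph{Cost of the evaluations.} Let $g_s$ be the gap $f_s(\theta(f_s))-f_s(X)$ of the iterate at time $s$. By~\eqref{eq:qg}, an own play of $\mathrm{Step}(k)$ has regret at most $C(g_s+4^{-k})$. There are at most $n+1$ draws per round. So the expected number of such plays is at most $(n+1)T\rho_kD_k$, and the terms $4^{-k}$ contribute $\Ot(4^{-n}T)$ in total. It remains to bound $\E\sum_sg_s$.

\emph{Bad moves.} Call a move \emph{bad} if its test had plays in more than one episode, or if the test erred. A move discards all unfinished tests, so the tests behind different moves occupy disjoint time intervals. There are thus fewer than $\Delta_T$ bad moves of the first kind. The expected number of the second kind is at most $(n+1)Te^{-n^2}$.

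Cut time into \emph{stretches} at the start of each episode and after each bad move. The expected number of stretches is at most $2\Delta_T+(n+1)Te^{-n^2}$. Within a stretch $g_s$ does not increase, and a move of level at most $k$ lowers it by more than $4^{-k}$.

\emph{Cost of a stretch.} As $k$ ranges over the levels, the intervals $I_k=[A4^{-k},A4^{b-k})$ cover all possible gaps of size at least $A4^{-n}$. Fix $k$ and a state with gap in $I_k$. We claim that within expected time $C/\rho_k$, a move of level at most $k$ occurs, or the gap leaves $I_k$, or the stretch ends.

Call a draw \emph{free} if it is made by a routine of level greater than $k$. The expected time until the first free draw is at most $1+\sum_{j\le k}2D_j\le1+1/\rho_k$. The conditional expected time between consecutive free draws is at most $1+\sum_{j\le k}2\rho_jD_j\le2$.

While the gap is in $I_k$, each free draw has probability at least $\rho_k/|V|$ of calling $\mathrm{Step}(k)$ with the direction from Lemma~\ref{l:ascent}. Unless the test errs or the episode ends, that call finishes with a move of level at most $k$, made by itself or by a routine that interrupts it. So the expected number of free draws needed is at most $2|V|/\rho_k$. This proves the claim.

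At most $A4^b+1$ moves of level at most $k$ can start from a gap in $I_k$ during one stretch. The expected sum of the gaps in $I_k$ over a stretch is therefore at most
\[
A4^{b-k}\,(A4^b+1)\,C/\rho_k=\Ot(4^n).
\]
This bound holds conditionally on the history at the start of the stretch. Summing over levels and stretches, and adding $A4^{-n}T$ for the smaller gaps, gives $\E\sum_sg_s=\Ot(4^{-n}T+4^n\Delta_T)$.
\end{proof}

\section{Regret Analysis of Digit Refreshing for $p\ge3$}
When $\gamma=d$, the iterate alone uses nearly all of the permitted memory. The next rule makes room for an experiment by erasing the leading digits of the iterate. It then recovers them, from the finest to the coarsest.

\subsection{The rule}
The rule holds $X\in[0,1)^d$ with $n$ binary digits per coordinate, where digit $l$ has weight $2^{-l}$. In an \emph{idle round} it plays $X$. After each idle round it makes a draw, which selects each $k\in\{1,\dots,n\}$ with probability
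\[
\rho_k=4^{-n-k},
\]
and otherwise selects nothing. If $k$ is selected, the rule runs $\mathrm{Refresh}(k)$ to completion before the next idle round.

$\mathrm{Refresh}(k)$ erases digits $1,\dots,k$ of every coordinate. For $l=k,k-1,\dots,1$ and each coordinate $i$, it then calls $\mathrm{Phase}(l,i)$ a total of $8n^2+1$ times. Each output $\varphi$ votes for a value of digit $l$ that minimizes $|X(i)-\varphi|_{l-1}$. This quantity does not depend on the digits that are still missing. The majority value is written.

A refresh \emph{succeeds} if, for every digit, more than half of the outputs satisfy~\eqref{eq:phase}. For fixed $f$, Lemma~\ref{l:phase} and Hoeffding's inequality bound the probability of failure by $dne^{-n^2}$.

Call $X$ \emph{$k$-accurate} if $|X(i)-\theta(i)|_0\le\frac582^{-k}$ for all $i$. Every $X$ is $0$-accurate. Since $\theta\in[1/4,3/4]^d$, a $k$-accurate $X$ has $\|X-\theta\|\le C2^{-k}$.

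\begin{lemma}\label{l:refresh}
After a successful $\mathrm{Refresh}(k)$, the iterate is $k$-accurate. If it was $k'$-accurate before, for any $k'$, it remains so.
\end{lemma}
\begin{proof}
Fix $i$, and put $E_l=|X(i)-\theta(i)|_l$ for the new iterate. This depends only on digits $l+1,\dots,n$. The two values of digit $l$ give antipodal points on a circle of length $2^{-l+1}$. They lead to $E_{l-1}=E_l$ and to $E_{l-1}=2^{-l}-E_l$, in some order.

For $l\le k$, the value written received the vote of some $\varphi$ satisfying~\eqref{eq:phase}. It lies within $2^{-l}/2$ of that $\varphi$ on the circle, so $E_{l-1}\le\frac582^{-l}$. In particular,
\begin{equation}\label{eq:keep}
E_l<\tfrac382^{-l}\quad\text{implies}\quad E_{l-1}=E_l.
\end{equation}
Now $E_{k-1}\le\frac582^{-k}<\frac382^{-(k-1)}$. Repeated use of~\eqref{eq:keep} gives $E_0=E_{k-1}$, which proves the first claim.

The second claim follows at once for $k'\le k$. If $k'>k$, the retained digits give $E_k\le\frac582^{-k'}<\frac382^{-k}$. Then~\eqref{eq:keep} gives $E_0=E_k$.
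\end{proof}

\subsection{Memory and regret}
\begin{theorem}\label{th:three}
Under Conditions~\ref{c:cl}--\ref{c:smooth} with $p\ge3$, this rule has $\Ot(2^{\gamma n})$ states. For all $T$ and $\Delta_T$, its regret is $\Ot(4^{-n}T+4^n\Delta_T)$.
\end{theorem}
\begin{proof}
There are $2^{dn}$ idle states. While digit $l$ is being read, the stored digits take at most $2^{d(n-l+1)}$ values and Phase has $\Ot(2^{\gamma l})$ states. Since $\gamma\ge d$, the total is $\Ot(2^{\gamma n})$. We split the regret into three parts.

\emph{Refreshes, within the episode where they were drawn.} By Lemma~\ref{l:phase}, each $\mathrm{Refresh}(k)$ contributes $\Ot(4^k)$ in expectation. The total is $T\sum_k\rho_k\Ot(4^k)=\Ot(4^{-n}T)$.

\emph{Refreshes that run into a later episode.} From any state and in any environment, $\mathrm{Refresh}(k)$ has expected remaining duration at most an integer $D_k=\Ot(8^k)$. By repeated use of Markov's inequality, it lasts more than $2mD_k$ rounds with probability at most $2^{-m}$. Summing over its possible starting times, it is in progress at any given time with probability at most $C\rho_kD_k$.

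The episodes are fixed in advance. The start of each episode therefore contributes at most
\[
C\sum_k\rho_kD_k^2=\Ot\Big(4^{-n}\sum_{k\le n}16^k\Big)=\Ot(4^n).
\]

\emph{Idle rounds.} Consider an episode of length $T_i$, and condition on the history up to its first idle round. For an upper bound, let $f$ stay fixed forever and count the first $T_i$ idle rounds.

Suppose $X$ is not $k$-accurate in the $m$th of these. By Lemma~\ref{l:refresh}, either none of the $m-1$ preceding draws selected $k$, or one of them led to a failed refresh and no later one selected $k$. The probability of this is at most
\[
(1-\rho_k)^{m-1}+dne^{-n^2}/\rho_k.
\]
By~\eqref{eq:qg}, the regret of an idle round is at most
\[
C4^{-n}+C\sum_{k=1}^n4^{-k}\,\mathbf{1}\{X\text{ is not $k$-accurate}\}.
\]
Since $4^{-k}/\rho_k=4^n$, the sum over $m\le T_i$ has expectation $\Ot(4^{-n}T_i+4^n)$. Summing over episodes completes the proof.
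\end{proof}

We now choose the precision and combine the bounds.
\begin{theorem}\label{th:main}
Let $d\ge1$ and $p\ge2$ be integers, and put
\[
\Phi=M^{-2/\gamma}+\sqrt{\Delta_T/T}.
\]
For all $M\ge1$ and $1\le\Delta_T\le T$,
\[
\kappa\,\Phi\le\frac{\mathcal{R}^\star(T,\Delta_T,M)}{T}\le C\,\Phi\,\log^C(3+1/\Phi).
\]
In particular, regret $o(T)$ is attainable if and only if $M\to\infty$ and $\Delta_T=o(T)$. Regret $\sqrt{T\Delta_T}$, up to a power of $\log(T/\Delta_T)$, requires and is attained with
\[
\frac{\gamma}{4}\log_2\frac{T}{\Delta_T}\pm O\Big(\log\log\frac{T}{\Delta_T}\Big)
\]
bits of memory as $T/\Delta_T\to\infty$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. Note that $\gamma=d+2$ when $p=2$. So for each large $n$, Theorem~\ref{th:two} or Theorem~\ref{th:three} provides a rule with at most $n^{C_3}2^{\gamma n}$ states, where $C_3$ is a constant.

Take the largest such $n$ with $n^{C_3}2^{\gamma n}\le\Phi^{-\gamma/2}$. If there is none, then $\Phi\ge\kappa$ and any rule will do. Otherwise the rule has at most $M$ states. It satisfies $4^n\le1/\Phi$, and hence $4^n\Delta_T/T\le\Phi$. Maximality of $n$ gives $4^{-n}\le n^C\Phi$. This proves the upper bound, and the remaining statements follow from the two bounds.
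\end{proof}

The power of the logarithm in Theorem~\ref{th:main}, and the dependence of the constants on $d$, are not determined here.

\end{document}
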